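# The truncated unitary law for principal submatrices of deterministic mixing unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a deterministic $n\times n$ unitary matrix whose powers up to order $\log n$ have polynomially small entries, and for which the Markov chain with transition probabilities $|U_{jl}|^2$ has a spectral gap. We prove that, if $m/n$ stays away from $0$ and $1$, then all but a vanishing fraction of the $m\times m$ principal submatrices of $U$ have asymptotically the same eigenvalue distribution as a truncation of a Haar unitary matrix. The index set is the only source of randomness. The result applies, for example, to a family of quantum cat maps in prime dimension. The main step is a lower bound of order $1/n$ on the least singular value of the shifted submatrix, for shifts in the bulk away from two lines.

## 1. Introduction

Let $U$ be an $n\times n$ unitary matrix. For a set $S\subset[n]$ of size $m$, write $U_S$ for the principal submatrix indexed by $S$. When $U$ is Haar-distributed, the joint density of the eigenvalues of $U_S$ was found by Życzkowski and Sommers [20]. Petz and Réffy [13] showed that if $m/n\to\alpha\in(0,1)$, then the spectral measure of $\sqrt{n/m}\,U_S$ converges to the measure $\mu_\alpha$ with density
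$$f_\alpha(z)=\frac{1-\alpha}{\pi(1-\alpha|z|^2)^2},\qquad |z|<1.\tag{1}$$
Meckes and Stewart [10] proved that the bounded-Lipschitz distance to $\mu_\alpha$ is typically $O(\sqrt{\log m/m})$, and later obtained rigidity of the individual eigenvalues [11]. All of these results rest on the exact density.

In the physical problems which motivate this ensemble, $U$ is not random. It is the propagator of a quantized chaotic map, the complement of $S$ is an opening, and Haar measure serves as a model (see [12]). One would therefore like to know whether $\mu_\alpha$ describes the typical truncations of *one given* unitary matrix.

The Hermitian versions of this question are well understood. Chatterjee and Ledoux [3] showed that most large principal submatrices of a given size of a Hermitian matrix have nearly the same spectral measure. Farrell [5] and Kunisky [9] showed that random submatrices of Fourier matrices and of incoherent tight frames have the singular value distribution predicted by Haar measure.

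For complex eigenvalues one must also bound the least singular value of $U_S-z$. Bounds of this kind are known when the entries or the columns of a matrix can be shuffled, as in Adamczak, Chafaï and Wolff [1] and He and Huang [8]. A random principal submatrix carries fewer than $n$ random bits, and a row cannot be changed without changing the matching column. We know of no earlier proof of (1) in this setting.

Given $\delta\in(0,\frac12)$, call $U$ **$\delta$-mixing** if
$$|(U^q)_{jl}|\le n^{-\delta}\quad\text{for all } j,l \text{ and } 1\le q\le\delta\log n,\tag{2}$$
$$\sum_{j,l}|U_{jl}|^2(a_j-a_l)^2\ge\delta\sum_j a_j^2\quad\text{for all } a\in\mathbb R^n \text{ with }\textstyle\sum_j a_j=0.\tag{3}$$
Condition (3) is a spectral gap of the kind proposed by Tanner [16] as a criterion for random matrix behavior. It holds automatically when all entries of $U$ have the same modulus.

**Theorem 1.** *For every $\delta\in(0,\frac12)$ and $\epsilon>0$ there is an $n_0$ with the following property. Let $n\ge n_0$, let $U$ be $\delta$-mixing, and let $\alpha=m/n\in[\delta,1-\delta]$. Let $S$ be a uniformly random $m$-subset of $[n]$, and let $\hat\mu_S$ be the empirical spectral measure of $\sqrt{n/m}\,U_S$. Then*
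$$\mathbb P\big[d_{BL}(\hat\mu_S,\mu_\alpha)>\epsilon\big]\le\epsilon .$$

Here are two explicit families. For $a\ge2$, the first is a quantum cat map in the sense of Hannay and Berry [7].

**Corollary 2.** *Fix an integer $a\ge1$ and an integer polynomial $f$ of degree at least $2$. Let $n\to\infty$ through the primes, let $m/n\to\alpha\in(0,1)$, and take either*
$$U_{jl}=n^{-1/2}e^{2\pi \mathrm i(aj^2-jl)/n}\qquad\text{or}\qquad U_{jl}=\frac1n\sum_{x=1}^{n}e^{2\pi \mathrm i(f(x)+(j-l)x)/n}.$$
*Then $\hat\mu_S\to\mu_\alpha$ weakly in probability.*

Theorem 1 follows from an invertibility estimate, which has the same order in $n$ as for a Ginibre matrix.

**Theorem 3.** *To each $\delta$-mixing $U$ one can attach an angle $\varphi_U$ so that the following holds. For every $\epsilon>0$ there are $L$ and $n_0$, depending only on $\delta$ and $\epsilon$, such that if $n\ge n_0$, if $m$ and $S$ are as in Theorem 1, and if*
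$$\epsilon\le|z|\le\sqrt\alpha-\epsilon,\qquad|\sin 2(\arg z-\varphi_U)|\ge\epsilon,$$
*then with probability at least $1-\epsilon$, the matrix $U_S-z$ is invertible and $\|(U_S-z)^{-1}\|_{HS}\le Ln$.*

Some condition on the powers of $U$ is needed. A normalized real symmetric Hadamard matrix satisfies (3) and the case $q=1$ of (2), but its principal submatrices have real spectrum. We do not know whether (3) is needed. We obtain no rate of convergence, and the theorems say nothing about a prescribed set $S$, such as an interval.

The proof of Theorem 3 has three parts.

1. We regularize Girko's Hermitization at every site, and then remove the regularization one site at a time. We control the Green function until only a bounded number of sites remain regularized. The regularization is a coherent potential in the sense of Soven [15]. It makes the Green function nearly a martingale, as in the work of von Soosten and Warzel [19].
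2. We show that the coupling of a random site to the few remaining ones is asymptotically a mixture of Gaussians, even after conditioning on $S$. This resembles the Diaconis–Freedman theorem on random projections [4]. Here the projection is produced by the removal process, and the new tool is a weighted tensor norm which that process almost does not increase (Lemma 8).
3. We compare two index sets which differ in one element. They are unlikely both to be badly conditioned, and good conditioning passes from the smaller to the larger. He and Huang [8] use the same outline with a column transposition. The idea that a new row and column repair a small singular value appears in Sah, Sahasrabudhe and Sawhney [14].

**Definitions and notation.** The distance $d_{BL}(\mu,\nu)$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over $1$-Lipschitz $f$ with $|f|\le 1$. We write $\|\cdot\|$ for operator norms, and $|\cdot|$ for the Euclidean norm of a vector, small matrix or tensor. Constants $c,C$ may depend on $\delta,\epsilon$ and on fixed exponents. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability as $n\to\infty$. For real $a$ and complex $b$, put
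$$[\![a,b]\!]=\begin{pmatrix}a&b\\ \bar b&-a\end{pmatrix},\qquad \sigma=[\![1,0]\!].$$
The square of $[\![a,b]\!]$ is the scalar $a^2+|b|^2$. We use three standard inequalities.

**Lemma 4.**

*(a) (Tropp [17]) Let $X_t$ be self-adjoint $d\times d$ martingale differences with $\|X_t\|\le B$ and $\|\sum_t\mathbb E[X_t^2\mid\text{past}]\|\le v$. Then $\mathbb P[\|\sum X_t\|\ge x]\le2d\exp(-x^2/(2v+2Bx/3))$.*

*(b) (Tropp [18]) Let $X_1,\dots,X_k$ be sampled without replacement from a finite family of positive semidefinite $d\times d$ matrices of norm at most $B$. If $x\ge6k\|\mathbb EX_1\|$, then $\mathbb P[\|\sum X_t\|\ge x]\le d\,2^{-x/B}$.*

*(c) (Carbery and Wright [2]) If $f$ is a real polynomial of degree at most $2$ in a Gaussian vector and $\mathbb Ef\ne0$, then $\mathbb P[|f|\le x]\le C(x/|\mathbb Ef|)^{1/2}$, with $C$ absolute.*

## 2. Proofs of the Main Results

We prove Theorem 3 first, starting with the definition of $\varphi_U$.

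**Lemma 5.** *There is an angle $\varphi_U$ such that for all $\varphi$ and all real diagonal $b$,*
$$\|e^{-\mathrm i\varphi}Ub-e^{\mathrm i\varphi}bU^*\|_{HS}\ge c\,|\sin2(\varphi-\varphi_U)|\,\|b\|_{HS}.$$

*Proof.* Let $\sqrt n\,\lambda(\varphi)$ be the minimum of the left side over $\|b\|_{HS}^2=n$, and let $\varphi_U$ minimize $\lambda$. For a minimizing $b$,
$$n\lambda(\varphi)^2\ge\sum_{j,l}\big(|U_{jl}||b_l|-|U_{lj}||b_j|\big)^2\ge\sum_{j,l}|U_{jl}|^2(|b_j|-|b_l|)^2 .$$
By (3), $b$ is within $C\sqrt n\lambda(\varphi)$ of a diagonal sign matrix $\Sigma$. Hence $\|e^{-2\mathrm i\varphi}\Sigma U\Sigma-U^*\|_{HS}\le C\sqrt n\lambda(\varphi)$. Subtract the corresponding matrix for $\varphi_U$. The $(j,l)$ entry of the difference has modulus $|U_{jl}||e^{-2\mathrm i\varphi}\pm e^{-2\mathrm i\varphi_U}|$, which is at least $|U_{jl}||\sin2(\varphi-\varphi_U)|$. Thus $|\sin2(\varphi-\varphi_U)|\le2C\lambda(\varphi)$. ∎

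It suffices to treat an arbitrary sequence of data $(U,m,z)$ as in Theorem 3, with $n\to\infty$. Let $\xi_j=1_{j\in S}$, let $P_J$ denote the coordinate projection onto $J$, and put
$$\zeta=1/\bar z,\qquad M=U-\zeta P_S .$$
Then $M^*U=-z^{-1}(P_SU-z)$, and $P_SU-z$ is block triangular with diagonal blocks $U_S-z$ and $-z$. So
$$|\det M|=|z|^{-m}|\det(U_S-z)|,\qquad\|(U_S-z)^{-1}\|_{HS}\le|z|^{-1}\|M^{-1}\|_{HS}.\tag{4}$$
We must show that $\|M^{-1}\|_{HS}=O_P(n)$.

### The removal process

The positive numbers $h,\kappa,\eta$ defined by
$$h^2=\frac{1-\alpha}{\alpha-|z|^2},\qquad\kappa=\frac{1+h^2}{h^2+|z|^2},\qquad\eta=h(\kappa-1)$$
are bounded above and below. For $\xi\in\{0,1\}$ put
$$g=\frac{[\![h,-z]\!]}{1+h^2},\qquad\Delta_\xi=[\![-\eta,\kappa z-\zeta\xi]\!],\qquad g_\xi=(g^{-1}+\Delta_\xi)^{-1}=[\![h,-\zeta\xi]\!]^{-1}.$$
Using $h^2+|\zeta|^2=\alpha(1+h^2)/|z|^2$, one checks that $(1-\alpha)g_0+\alpha g_1=g$. Next define the traceless Hermitian matrices
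$$r=2\eta g-\sigma,\qquad s_\xi=-2\eta\Delta_\xi^{-1}-\sigma,\qquad T_\xi=(s_\xi-r)^{-1}=\tfrac1{2\eta}\,g^{-1}(g_\xi-g)g^{-1},$$
and the scalar $\rho=1-r^2$. We have $s_\xi^2=1$, which gives $\rho T_\xi^2=1+T_\xi r+rT_\xi$. Hence, for $\xi$ Bernoulli with mean $\alpha$,
$$\mathbb ET_\xi=0,\qquad\rho\,\mathbb E\|T_\xi\|^2=1,\qquad\rho\,\mathbb E[T_\xi XT_\xi]=\mathcal JX:=\frac{T_0XT_0}{\|T_0\|^2}.\tag{5}$$
The last identity holds because $T_1$ is a real multiple of $T_0$. Note that $\rho\ge c$, and that $\mathcal J$ is an isometric involution fixing the identity.

For $J\subset[n]$ let
$$H^J=\begin{pmatrix}\eta P_J&M_J\\M_J^*&-\eta P_J\end{pmatrix},\qquad M_J=U-\kappa zP_J-\zeta P_{S\setminus J}.$$
We regard $H^J$ as an $n\times n$ array of $2\times2$ blocks, indexed by *sites*. A $2\times2$ matrix such as $\sigma$ acts on every site. Removing a site $i$ from $J$ adds $\Delta_{\xi_i}$ to the block $(i,i)$, and $M_\emptyset=M$.

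When $H^J$ is invertible, write $G$ for its inverse and $R=2\eta G_{JJ}-\sigma$. From $\sigma H^J+H^J\sigma=2\eta P_J$ we get
$$G\sigma+\sigma G=2\eta\,GP_JG,\qquad R=R^*,\qquad R^2=1,\qquad\operatorname{Tr}R=0.\tag{6}$$
For the last identity, equate the traces of the upper left $n\times n$ corner of $H^JG$ and the lower right corner of $GH^J$.

Let $R^\circ$ be $R$ with its diagonal blocks set to zero, so that $\|R^\circ\|\le2$. For block diagonal $X$,
$$\|XR^\circ\|_{HS}^2=\sum_{j\in J}\operatorname{tr}X_j(1-R_{jj}^2)X_j^*.\tag{7}$$
Consider the real Hilbert space of Hermitian block diagonal matrices on $J$, with norm $\|X\|_2=\|X\|_{HS}$. On it, let $\Pi$ be the orthogonal projection onto multiples of the identity $I$, and define
$$(\mathcal DX)_j=(R^\circ XR^\circ)_{jj},\qquad\mathcal A=\mathcal J-\rho^{-1}\mathcal D .$$
The operator $\mathcal D$ is self-adjoint, $\|\mathcal D\|\le1$ by (7), and $(\mathcal DI)_j=1-R_{jj}^2$.

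**Lemma 6.** *There is $c_0\in(0,\frac14]$ such that for large $n$ and $J=[n]$, the matrix $H^J$ is invertible, every block of $R-r$ is $O(n^{-2c_0})$, and $\|\mathcal AX\|_2\ge c\|X\|_2$ whenever $\operatorname{Tr}X=0$.*

*Proof.* For $|u|=1$ we have $|u-\kappa z|^2+\eta^2=\kappa|1-\bar zu|^2$. Inverting $[\![\eta,u-\kappa z]\!]$ and applying the spectral theorem gives
$$G=g+\frac1\kappa V\mathbf FV^*,\qquad\mathbf F=\begin{pmatrix}0&F\\F^*&0\end{pmatrix},\qquad V=\frac1{\sqrt{h^2+|z|^2}}\begin{pmatrix}h&z\\-\bar z&h\end{pmatrix},\tag{8}$$
where $F=U(1-\bar zU)^{-1}$. Expanding $F$ in powers of $U$ and using (2) proves the bound on the blocks.

Write $X=X_++X_-$ with $\mathcal JX_\pm=\pm X_\pm$, and let $E=R-r$. Then
$$\begin{aligned}2\rho\langle X_+-X_-,\mathcal AX\rangle&=2\langle X_+,(\rho-\mathcal D)X_+\rangle+2\langle X_-,(\rho+\mathcal D)X_-\rangle\\&=\|X_+E-EX_+\|_{HS}^2+\|X_-E+EX_-\|_{HS}^2+o(1)\|X\|_2^2 .\end{aligned}$$
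It suffices to bound $\|X_\pm\|_2$ by a constant times the corresponding norm on the right, which we call $\lambda_\pm$.

Conjugate by the unitary $V$. Then $E$ becomes $2\eta\mathbf F/\kappa$. Since $g=\|g\|V\sigma$, the matrix $T_0$ becomes a multiple of $[\![1,-hz]\!]$. Put $A=1-\bar zU$ and $\Phi=\bar zF=A^{-1}-1$; both $A$ and $A^{-1}$ are bounded. For real diagonal $a,b$,
$$A(aF-Fa)A=aU-Ua,\qquad A(b\Phi^*-\Phi b)A^*=zbU^*-\bar zUb .$$

We can write $X_+=a+b[\![1,-hz]\!]$ with $a,b$ real diagonal and $\operatorname{Tr}a=0$. The two upper corners of its commutator with $\mathbf F$ are $-h(b\Phi^*-\Phi b)$ and $(a+b)F-F(a-b)$. The first and Lemma 5 give $\|b\|_2\le C\lambda_+$. The second and (3) then give $\|a\|_2\le C\lambda_+$.

Similarly $X_-=[\![h|z|^2x,z(x-\mathrm ib)]\!]$ with $x,b$ real diagonal. The upper corners of its anticommutator with $\mathbf F$ are
$$x\Phi^*+\Phi x-\mathrm i(b\Phi^*-\Phi b)\qquad\text{and}\qquad h|z|^2(xF-Fx).$$
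By the second and (3), $x$ is within $C\lambda_-$ of a scalar matrix $x_0$. Multiplying the first by $A$ and $A^*$ then gives
$$\|x_0(\bar zU+zU^*-2|z|^2)-\mathrm i(zbU^*-\bar zUb)\|_{HS}\le C\lambda_- .$$
The diagonal entries show that $\sqrt n|x_0|\le C\lambda_-+Cn^{-\delta}\|b\|_2$. Lemma 5 shows that $\|b\|_2\le C(\lambda_-+\sqrt n|x_0|)$. Hence $\|X_-\|_2\le C\lambda_-$. ∎

Now remove the sites in a uniformly random order, independent of $S$. At *stage $k$*, a set $J_k$ of $k$ sites remains, and $G,R,\mathcal D,\mathcal A$ refer to $J_k$; we add a subscript when needed. Let $\mathcal F_k$ be generated by the sites removed so far and their labels $\xi$. Given $\mathcal F_k$, the next site $i$ is uniform in $J_k$. Its label is independent of $i$, with mean $\alpha_k=|S\cap J_k|/k$.

Put $\psi_k=\max(k^{-9/20},n^{-c_0})$. Let $\Omega_k$ be the event that at every stage $t\ge k$, the matrix $H^{J_t}$ is invertible and
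$$\max_{j,l\in J_t}|(R-r)_{jl}|\le\psi_t,\qquad|\alpha_t-\alpha|\le\psi_t.\tag{9}$$
We always take $k$ larger than a suitable constant. On $\Omega_k$, the matrix $T=(s_{\xi_i}-R_{ii})^{-1}$ is then bounded, and the Woodbury formula gives the next stage:
$$G'=G+2\eta\,G_{\cdot i}TG_{i\cdot},\qquad R'_{jl}=R_{jl}+R_{ji}TR_{il}\quad(j,l\ne i).\tag{10}$$
With $E_i=R_{ii}-r$, it follows from (5) that
$$\begin{aligned}\bar T_i:=\mathbb E[T\mid\mathcal F_k,i]&=\rho^{-1}\mathcal JE_i+O(|E_i|^2+|\alpha_k-\alpha|)=O(\psi_k),\\ \mathbb E[TXT\mid\mathcal F_k,i]&=\rho^{-1}\mathcal JX+O(\psi_k|X|).\end{aligned}\tag{11}$$

**Proposition 7.** *For every $D$, $\mathbb P[\Omega_k^c]\le C_Dk^{-D}$. Moreover, for $k\le n^{c_0}$, $p\ge1$ and $\theta>0$,*
$$\mathbb E\Big[1_{\Omega_k}\sum_{j\ne l}|R_{jl}|^p\Big]\le C_pk^{2-p/2},\qquad\mathbb P\big[\Omega_k,\ \|\mathcal D_k-\rho\Pi\|>\theta\big]\le C_\theta/k .$$

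*Proof. Step 1: the operator $\mathcal D$.* Fix $\theta\le\rho/2$. Let $\gamma$ be the reciprocal of a large integer, chosen below, and set
$$\Omega'_k=\Omega_k\cap\{\|\mathcal D_t-\rho\Pi\|\le\theta\text{ for all }k\le t\le\gamma n\}.$$
We claim that $\mathbb P[\Omega_k\setminus\Omega_k']\le C_\theta e^{-k^c}$. It suffices to prove such a bound for $(\Omega_k\cap\Omega'_{k+1})\setminus\Omega'_k$, with $k\le\gamma n$ large. In this step $o(1)$ refers to $k\to\infty$.

Let $k'=k/\gamma$ if $k\le\gamma^2n$, and $k'=n$ otherwise, so that $\gamma^2\le k/k'\le\gamma$. On $\Omega'_{k'}$ we have $\|\mathcal A_{k'}Y\|_2\ge c\|Y\|_2$ for traceless $Y$, with $c$ independent of $\theta$ and $\gamma$. This follows from the definition of $\Omega'_{k'}$ in the first case, and from Lemma 6 in the second.

For the removal of $i$ at stage $t$, define the self-adjoint operator
$$\mathcal N_t=\mathcal D_{t-1}-\big(\mathcal D_t+\rho^{-1}(\mathcal D_t)_{\cdot i}\,\mathcal J\,(\mathcal D_t)_{i\cdot}\big)\big|_{J_{t-1}},$$
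extended by zero to the other sites. Set $\mathcal N_t=0$ off $\Omega_t$. By (10), with $B=R^\circ XR^\circ$,
$$(\mathcal N_tX)_j=R^\circ_{ji}TB_{ij}+B_{ji}TR^\circ_{ij}+R^\circ_{ji}\big(TB_{ii}T-\rho^{-1}\mathcal JB_{ii}\big)R^\circ_{ij}-R^\circ_{ji}TR^\circ_{ij}X_jR^\circ_{ji}TR^\circ_{ij}.$$
Since $\sum_j|B_{ij}|^2\le4\sum_l|R^\circ_{il}|^2|X_l|^2$, we obtain $\|\mathcal N_tX\|_2^2\le C\psi_t^2\sum_l|R^\circ_{il}|^2|X_l|^2$. Therefore
$$\|\mathcal N_t\|\le C\psi_t^2,\qquad\|\mathbb E[\mathcal N_t^2\mid\mathcal F_t]\|\le C\psi_t^2/t .$$
Also $\|\mathbb E[\mathcal N_t\mid\mathcal F_t]\|\le C\psi_t/t$. Indeed, the first term averages to $t^{-1}(R^\circ\bar TB)_{jj}$, the second is its adjoint, the third is controlled by (11), and the fourth by $\sum_i|R^\circ_{ji}|^4\le C\psi_t^2$. By Lemma 4(a), the operator $\mathcal N=\rho^{-1}\sum_{k<t\le k'}\mathcal N_t$ has norm $o(1)$, outside probability $C_\gamma e^{-k^c}$.

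Given $\mathcal F_{k'}$, the set $J_k$ is a uniform $k$-subset of $J_{k'}$. Apply Lemma 4(b) to the operators $\mathcal D_{k'}P_{\{j\}}\mathcal D_{k'}$, which have norm $O(\psi_k^2)$. This gives $\|P_{J_k}\mathcal D_{k'}\|^2\le6\gamma$, with a similar exceptional probability.

By the definition of $\mathcal N_t$, eliminating the removed sites in order shows that $\mathcal A_k$ is exactly the Schur complement of $\mathcal A_{k'}-\mathcal N$ onto $J_k$; every pivot equals $\mathcal J$. So any $X$ on $J_k$ with $\|X\|_2=1$ has an extension $\tilde X$ to $J_{k'}$ satisfying
$$(\mathcal A_{k'}-\mathcal N)\tilde X=(\mathcal A_kX)\oplus0.\tag{12}$$
Write $\tilde X=aI+Y$ with $Y$ traceless. The blocks of $\mathcal A_{k'}I$ are $O(\psi_k)$, so $c\|Y\|_2\le C+o(1)\|\tilde X\|_2$. Restriction to $J_k$ gives $\gamma\|aI\|_2\le1+\|Y\|_2$. Hence $\|Y\|_2\le C$ and $\|\tilde X\|_2\le C/\gamma$, with $C$ independent of $\gamma$. Now (12), restricted to $J_k$, reads
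$$\mathcal D_kX=\rho aI+P_{J_k}\mathcal D_{k'}Y+o(1).$$
Thus $\|(1-\Pi)\mathcal D_k\|\le C\sqrt\gamma+o(1)$. Since $\Pi\mathcal D_k=\rho\Pi+O(\psi_k)$, the claim follows once $C\sqrt\gamma<\theta/2$.

*Step 2: the entries.* Fix a large $p$, and let $\|\cdot\|_p$ denote the $\ell^p$ norm over blocks. For a constant $L\ge1$ put
$$\|B\|_*^p=\sum_{j\ne l}|B_{jl}|^p+L^p\sum_j|B_{jj}|^p,\qquad Z_k=\|R-r\|_*^p,\qquad W_{jl}=|R^\circ_{jl}|^2 .$$
Apply to (10) the inequality
$$|a+b|^p\le|a|^p+p|a|^{p-2}\operatorname{Re}\langle a,b\rangle+C(|a|^{p-2}|b|^2+|b|^p),$$
and then Hölder's inequality. On $\Omega_k$ this gives
$$k\big(\mathbb E[Z_{k-1}\mid\mathcal F_k]-Z_k\big)\le C\Big(Z_k^{1-1/p}\|R^\circ\bar TR^\circ\|_*+L^2Z_k^{1-2/p}\|W^2\|_{p/2}+L^p\psi_k^{p-2}Z_k\Big).\tag{13}$$

Suppose that $\Omega'_k$ holds and $k\le\gamma n$. Interpolation between $\ell^2$ and $\ell^\infty$ gives, for block diagonal $X$,
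$$\|R^\circ XR^\circ\|_p\le C\|X\|_p,\qquad\|(\mathcal D-\rho\Pi)X\|_p\le C\theta^{2/p}\|X\|_p .$$
Because $\operatorname{Tr}R=0$, the projection $\Pi$ annihilates $(\mathcal JE_i)_i$. So (11) yields
$$\|R^\circ\bar TR^\circ\|_*\le C(L^{-1}+\theta^{2/p}+\psi_k)Z_k^{1/p}+CLk^{1/p}|\alpha_k-\alpha| .$$
Next, $(Wf)_j=\operatorname{tr}(\mathcal D(fI))_j$ for a real function $f$ on $J_k$. Hence $W$ is within $2\theta$ in operator norm of the matrix with all entries $2\rho/k$. Its row and column sums are at most $2$, so interpolation gives
$$\|W^2\|_{p/2}\le C\theta^{4/p}Z_k^{2/p}+Ck^{4/p-1}.$$

Choose $L$ large and then $\theta$ small. By Young's inequality, for large $k$ the right side of (13) is at most $Z_k+C(k^{2-p/2}+k|\alpha_k-\alpha|^p)$. For $k>\gamma n$ the same holds with $CZ_k$ in place of $Z_k$. Hoeffding's inequality gives $\mathbb E|\alpha_k-\alpha|^p\le Ck^{-p/2}$, and Lemma 6 gives $Z_n\le Cn^{2-2c_0p}$. Iterating,
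$$\mathbb E\big[1_{\Omega'_{k+1}}Z_k\big]\le C\big(n^{3-2c_0p}+k^{2-p/2}\big).$$
By Markov's inequality, $\mathbb P[\Omega'_{k+1}\setminus\Omega_k]\le C(n^{3-c_0p}+k^{2-p/20})$. Summing over the stages and using Step 1 proves the first assertion, since $p$ is arbitrary. The last display and Step 1 give the moment bound for large $p$, hence for all $p\ge1$. The final assertion is contained in Step 1. ∎

### Gaussian behavior of the rows

For a site $x\in[n]$ let $v_x=G_{x,J_k}$. This is a $2\times2k$ matrix with blocks $v_x(l)\in\mathbb C^{2\times2}\cong\mathbb R^8$. Let $\mathcal V_k$ be the real span of the matrices $Av_x$, where $A$ is complex diagonal. By (6), $vR=\sigma v$ for all $v\in\mathcal V_k$. By (10), the map
$$(\Lambda v)(l)=v(l)+v(i)TR_{il},\qquad l\in J_{k-1},$$
sends each $v_x$ to its value at the next stage, and $\mathcal V_k$ onto $\mathcal V_{k-1}$.

Fix $p\ge1$. For a set $B\subset[p]$ of $b$ tensor slots, define a quadratic form on the real tensor power $\mathcal V_k^{\otimes B}$ by
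$$D_B(\tau)=k^{\omega_b}\sum_{l\in J_k}|\tau(l,\dots,l)|^2,\qquad\omega_1=\tfrac14,\quad\omega_b=\tfrac b2\ \ (b\ge2).$$
For a partition $\pi$ of $[p]$, let $D_\pi=\bigotimes_{B\in\pi}D_B$ and $e(\pi)=\sum_{B\in\pi}(|B|-2)_+$. With $\beta=1/(40p)$, put
$$\|\tau\|_{(k)}^2=\sum_\pi k^{\beta e(\pi)}D_\pi(\tau).$$

**Lemma 8.** *Let $k\le N\le n^{c_0}$, let $\tau_N\in\mathcal V_N^{\otimes p}$ be $\mathcal F_N$-measurable, and let $\tau_k$ be its image at stage $k$. Then*
$$\mathbb E\big[1_{\Omega_k}\|\tau_k\|_{(k)}^2\mid\mathcal F_N\big]\le C_p\|\tau_N\|_{(N)}^2 .$$

*Proof.* We show that on $\Omega_k$, one step multiplies the squared norm by at most $1+Ck^{-1-c}$ in conditional expectation. Here $\psi=\psi_k=k^{-9/20}$.

Let $D_B+\partial_B$ be the form at stage $k-1$, pulled back by $\Lambda^{\otimes B}$. Let $Q_A(\tau)=k^{|A|/2}|\tau(i,\dots,i)|^2$; we say that $Q_A$ *pins* the slots in $A$. Averaging over $i$ gives $\mathbb EQ_A=k^{-1}D_A$ if $|A|\ge2$, and $\mathbb EQ_A=k^{-3/4}D_A$ if $|A|=1$. We claim the inequalities of forms
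$$\pm\partial_B\le C\Big(k^{-3/5}D_B+\chi_BQ_B+k^{-1/20}\sum_{\emptyset\ne A\subsetneq B}Q_A\otimes D_{B\setminus A}\Big),\tag{14}$$
$$\mathbb E\,\partial_B\le Ck^{-6/5}\Big(D_B+\sum_{\emptyset\ne A\subsetneq B}D_A\otimes D_{B\setminus A}\Big),\tag{15}$$
where $\chi_B=k^{-1/4}$ if $b=1$ and $\chi_B=1$ otherwise. The change of weight from $k^{\omega_b}$ to $(k-1)^{\omega_b}$ is absorbed in (14), and only helps in (15).

For $b=1$, the identities $vR=\sigma v$ and $R^2=1$ give
$$|\Lambda v|^2-|v|^2=-|v(i)|^2+2\operatorname{Re}\operatorname{tr}\big[v(i)T(\sigma v(i)-v(i)R_{ii})^*\big]+\operatorname{tr}\big[v(i)T(1-R_{ii}^2)Tv(i)^*\big].$$
This is $O(|v(i)|^2)$. By (11), its average over the label is $O(\psi|v(i)|^2)$. Both claims follow.

For $b\ge2$, the site $i$ is deleted from the sum, and each other $\tau(l,\dots,l)$ changes by $\sum_{\emptyset\ne A\subset B}y_A(l)$, where
$$y_A(l)=\tau(i\text{ on }A,\ l\text{ on }B\setminus A)\,(TR^\circ_{il})^{\otimes A}.$$
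The form $k^{b/2}\sum_l|y_A(l)|^2$ is at most $C\psi^2k^{1/4}Q_A\otimes D_{B\setminus A}$ if $A\ne B$, and at most $C\psi^2Q_B$ if $A=B$. Using $2|\langle\tau,y\rangle|\le k^{-3/5}|\tau|^2+k^{3/5}|y|^2$ on the cross terms proves (14).

The averages of these squared terms are small enough for (15), so only the averaged cross terms remain. There are three cases.

* If $A\ne B$, Cauchy–Schwarz in $i$ gives
$$|\mathbb Ey_A(l)|\le C\psi k^{-1}\Big(\sum_i|\tau(i\text{ on }A,\ l\text{ on }B\setminus A)|^2\Big)^{1/2}.$$
Here we use (11) when $|A|=1$, and $\sum_i|R^\circ_{il}|^4\le C\psi^2$ otherwise. With the weights, the resulting coefficient is $C\psi k^{1/4-1}=Ck^{-6/5}$.
* If $A=B$ and $b\ge3$, the Schur test bounds the cross term by $C\psi k^{-1}D_B$.
* If $A=B$ and $b=2$, view $R^\circ$ as a real symmetric matrix with $8\times8$ blocks. By (7) and Cauchy–Schwarz, the map $X\mapsto\big(\sum_iX_i(R^\circ_{il})^{\otimes2}\big)_l$ has norm at most $\rho+C\psi$. By (5), the cross term is then at most $2k^{-1}(1+C\psi)D_B$. Its main part is cancelled by the deletion of $i$ and the change of weight, which contribute $-k^{-1}D_B$ each.

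This proves (15).

Now expand $\bigotimes_{B\in\pi}(D_B+\partial_B)$. Terms with one factor $\partial_B$ are covered by (15). In a term with at least two such factors, bound each by (14), multiply out, and let $A$ be the set of all pinned slots in a resulting monomial.

If $|A|\le1$, the average of the monomial is at most $Ck^{-6/5}D_{\pi'}$ for some partition $\pi'$. If $|A|\ge2$, it is at most $Ck^{-21/20}D_{\pi'}$, unless all the blocks involved have size at least $2$ and are entirely pinned. In that case it is $Ck^{-1}D_{\pi'}$, where $\pi'$ merges those blocks, so that $e(\pi')\ge e(\pi)+2$. Altogether, the expected increase of the squared norm is at most $C(k^{-21/20+\beta p}+k^{-1-2\beta})\|\tau\|_{(k)}^2$. ∎

The case $p=2$ applies to real linear combinations $Y$ of the matrices $v_{x,a}^*v_{x,b}$, where $v_{x,1},v_{x,2}$ are the rows of $v_x$ and $a,b$ are fixed. Indeed, for complex rows $u,u'$, the components of $u\otimes u'+(\mathrm iu)\otimes(\mathrm iu')$ are, up to sign, the real and imaginary parts of the entries of $u^*u'$. Under this identification,
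$$\|Y\|_{(k)}^2\asymp k^{1/2}\|Y\|_{HS}^2+k\sum_l|Y_{ll}|^2.\tag{16}$$

To estimate $G$ at sites already removed, we put them back. Let $|J|=k$, and let $I$ consist of one or two sites outside $J$. Suppose that the matrices $\tilde G,\tilde R$ of $J\cup I$ satisfy the entry bound in (9). Write $\Delta_I=\bigoplus_{j\in I}\Delta_{\xi_j}$. Then $G_{I\cdot}=(1+\tilde G_{II}\Delta_I)^{-1}\tilde G_{I\cdot}$, so for distinct $j,j'\in I$ and for $l\in J$,
$$G_{jj}=g_{\xi_j}+O(\psi_k),\qquad G_{jj'}=O(\psi_k),\qquad v_j(l)=w_{\xi_j}O_{\xi_j}\tilde R_{jl}+O(\psi_k^2).\tag{17}$$
Here $w_\xi O_\xi=(2\eta)^{-1}g_\xi g^{-1}$, with $O_\xi$ unitary and $c\le w_\xi\le C$.

By Proposition 7, we can choose $N\to\infty$ with $N=n^{o(1)}$ and $\mathbb P[\Omega_N^c]=o(n^{-2})$. We fix such a sequence.

**Proposition 9.** *Fix a large $K$, and let $j$ be uniform in $[n]$ and independent of everything else. There is a $\sigma$-field $\mathcal G$, for which $S$, the order of removal and $\xi_j$ are measurable, such that the following hold at stage $K$ on the event $\Omega_K$. Given $\mathcal G$, let $u$ be a centered Gaussian $2\times2K$ matrix with the same real second moments as $v_j$.*

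*(a) $\|G\|_{HS}=O_P(n)$, and the covariance of $u$ is $O_P(1)$.*

*(b) The conditional laws of $v_j$ and $u$ are at bounded-Lipschitz distance $o_P(1)$.*

*(c) The rows of $u$ satisfy $\mathbb E[u_a^*u_b\mid\mathcal G]=1_{a=b}\,w_{\xi_j}^2\Sigma_a+o_P(1)$, where $\Sigma_a$ is the average of $w_{\xi_x}^{-2}v_{x,a}^*v_{x,a}$ over $x\notin J_N$.*

*Proof.* We work at stage $N$, with $\psi=N^{-9/20}$, and transport the estimates by Lemma 8. Write $\operatorname{Av}$ for the average over sites outside $J_N$. We discard the event $j\in J_N$.

*Step 1: estimates at stage $N$.* Adding a random pair of sites to $J_N$ gives a set with the law of $J_{N+2}$, independent of $S$. By a union bound, we may restrict to an $\mathcal F_N$-measurable event of probability $1-o(1)$ on which (17) holds for all pairs. By (6), for distinct $x,x'\notin J_N$,
$$|v_x(l)|\le C\psi,\qquad|v_x|\le C,\qquad|v_xv_{x'}^*|\le C\psi.\tag{18}$$
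Put $d(v)=\sqrt N\,(v(l)\otimes v(l))_{l\in J_N}$. By (17) and the moment bound in Proposition 7, $\operatorname{Av}|d(v_x)|^q=O_P(1)$ for every $q$.

Fix $a,b\in\{1,2\}$, and put
$$Y_x=w_{\xi_x}^{-2}v_{x,a}^*v_{x,b},\qquad\varepsilon_x=\sqrt N\Big((Y_x)_{ll}-1_{a=b}\frac{\rho}{2N}\Big)_{l\in J_N}.$$
Let $\tilde{\mathcal D}$ be the operator for $J_N\cup\{x,x'\}$, extended complex-linearly. Let $X$ be supported at the site $x$ and equal there to $O_{\xi_x}^*e_ae_b^*O_{\xi_x}$, which has trace $1_{a=b}$. By (17), $\varepsilon_x$ equals $\sqrt N(\tilde{\mathcal D}-\rho\Pi)X$, up to $O(N\psi^3)$ in Euclidean norm. Since $|\varepsilon_x|\le CN\psi^2$,
$$|\langle\varepsilon_x,\varepsilon_{x'}\rangle|\le CN\big\|\big((\tilde{\mathcal D}-\rho\Pi)^2\big)_{xx'}\big\|+CN^{-1/4}.$$
Given the enlarged set, a random pair $(x,x')$ is uniform in it. So the average of the first term has expectation at most
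$$C\,\mathbb E\big[1_{\Omega_{N+2}}\|\mathcal D_{N+2}-\rho\Pi\|\,\|\mathcal D_{N+2}-\rho\Pi\|_{HS}\big]+o(1).$$
This tends to zero by Proposition 7 and Cauchy–Schwarz, because $\|\mathcal D\|_{HS}^2\le C\sum|R^\circ_{jl}|^4$. Thus
$$\Xi:=\operatorname{Av}_{x,x'}|\langle\varepsilon_x,\varepsilon_{x'}\rangle|=o_P(1).$$

*Step 2: classes.* Choose $q_n\to\infty$ so slowly that $q_n\le\log n$ and $q_n^4\,\Xi=o_P(1)$. Consider partitions of $[n]\setminus J_N$ into at most $q_n$ classes, with $\xi$ constant on each. Choose one, $\mathcal F_N$-measurably, which minimizes
$$\operatorname{Av}_x\big\|\operatorname{Cov}\big(d(v)\mid\text{class of }x\big)\big\| .$$

This minimum is $o_P(1)$, by an energy increment argument as in Frieze and Kannan [6]. Suppose that the average exceeds $\theta$ for some partition. Split each class according to the component of $d(v)$ along the top eigenvector of its covariance, truncated and rounded. By the fourth moment bound, a bounded number of pieces reduces the average variance of this component to $\theta/2$. The average of $|\mathbb E[d(v)\mid\text{class}]|^2$ then increases by at least $\theta/2$. This can happen only a bounded number of times.

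Let $\mathcal C$ be the class of $j$, and let $\mathcal G$ be generated by $S$, the order, $\xi_j$ and $\mathcal C$. Given $\mathcal G$, the site $j$ is uniform in $\mathcal C$. Write $\mathbb E_{\mathcal C}$ for the average over $\mathcal C$. With probability $1-o(1)$ we have $|\mathcal C|\ge n/q_n^2$. On $\mathcal C$, the covariance of $d(v)$ has norm $o_P(1)$, and every moment of $|d(v)|$ is $O_P(1)$.

*Step 3: proof of (a) and (c).* Take $Y=\mathbb E_{\mathcal C}Y_x-1_{a=b}\operatorname{Av}Y_x$. By (18), $\|Y\|_{HS}=O(\psi)$. Also $N\sum_l|Y_{ll}|^2\le Cq_n^4\,\Xi$. Hence $\|Y\|_{(N)}=o_P(1)$ by (16). Lemma 8, applied conditionally on $j$, gives (c).

Next take $Y=n^{-1}\sum_{x\in[n]}v_x^*v_x$, treating the two rows separately. The sites in $J_N$ contribute $n^{-1+o(1)}$ to its norm, so Step 1 gives $\|Y\|_{(N)}=O_P(1)$. By Lemma 8, $\operatorname{Tr}Y=O_P(1)$ at stage $K$, which bounds the covariance of $u$.

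At any stage $k\le N$ we have $\operatorname{tr}Y_{ii}=n^{-1}\|G_{\cdot i}\|_{HS}^2$. So for the next site $i$, Lemma 8 also gives
$$\mathbb E\big[1_{\Omega_k}\|G_{\cdot i}\|_{HS}^4\mid\mathcal F_N\big]\le Cn^2k^{-2}\|Y\|_{(N)}^2 .$$
Sum the increments (10) of $G$ from stage $N$ to stage $K$. Given $\mathcal F_N$, the martingale part has mean square norm $O_P(n^2)\sum k^{-2}$. By (11), the conditional means contribute $O_P(n)\sum\psi_k/k$. At stage $N$ itself, $\|G\|_{HS}=o(n)$ by (17). This proves (a).

*Step 4: proof of (b).* At stage $N$, let $v$ be uniform among $(v_x)_{x\in\mathcal C}$. Let $u=|\mathcal C|^{-1/2}\sum_{x\in\mathcal C}\gamma_xv_x$, with independent standard real Gaussians $\gamma_x$. The image of $u$ at stage $K$ is the Gaussian in the statement. By Lemma 8, part (a) and the method of moments, it suffices to show for each $p$ that
$$\|\mathbb Ev^{\otimes p}-\mathbb Eu^{\otimes p}\|_{(N)}=o_P(1).\tag{19}$$
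In this step, expectations are over $v$ and $u$ only.

The inner product for this norm satisfies
$$\langle y^{\otimes p},y'^{\otimes p}\rangle_{(N)}=\sum_\pi\prod_{B\in\pi}\Theta_{|B|},\qquad\Theta_b=N^{\omega_b+\beta(b-2)_+}\sum_l\langle y(l),y'(l)\rangle^b .$$
Let $y,y'$ be independent, each distributed as $v$ or as $u$. For $q\ge2$, the $q$th moment of a linear functional of $u$ is at most $C_q$ times that for $v$. So (18) gives
$$\|\Theta_1\|_{L^q}\le CN^{1/4}(\psi+|\mathcal C|^{-1/q})\to0,\qquad\|\Theta_b\|_{L^q}\le CN^{1-2b/5+\beta(b-2)}\to0\quad(b\ge3).$$

It remains to consider $\Theta_2=\langle d(y),d(y')\rangle$. The vectors $d(v)$ and $d(u)$ have the same mean $\bar d$, and all their moments are $O_P(1)$. If $\Gamma$ is the real covariance of $u$, then $\|\Gamma\|\le\|\Gamma\|_{HS}\le C\psi$ and $\operatorname{tr}\Gamma_{ll}\le C\psi^2$, by (18). Wick's formula and the Schur test give
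$$\|\operatorname{Cov}d(u)\|\le2N\max_l\sum_{l'}|\Gamma_{ll'}|^2\le2N\|\Gamma\|\max_l\operatorname{tr}\Gamma_{ll}\le CN\psi^3\to0 .$$
The covariance of $d(v)$ has norm $o_P(1)$ by Step 2. Hence $\Theta_2-|\bar d|^2$ is $o_P(1)$ in $L^2$, and so in every $L^q$.

The expected inner product is therefore the same, up to $o_P(1)$, for all choices of the laws of $y$ and $y'$. Expanding the square in (19) finishes the proof. ∎

Combining Proposition 9 with Lemma 4(c), we obtain the following. Let $f$ be a real polynomial of degree at most $2$ whose coefficients are $\mathcal G$-measurable and $O_P(1)$. On the part of $\Omega_K$ where $|\mathbb E[f(u)\mid\mathcal G]|\ge c$, for each fixed $x>0$,
$$\mathbb P\big[|f(v_j)|\le x\mid\mathcal G\big]\le C\sqrt x+o_P(1).\tag{20}$$
The constant $C$ does not depend on $K$.

### Invertibility and the limit law

*Proof of Theorem 3.* Let $\mathcal E_L$ be the event that $M$ is invertible and $\|M^{-1}\|_{HS}\le Ln$. Let $j$ be uniform in $[n]$, and let $M^{(j)}$ be $M$ with the label $\xi_j$ flipped. Below, $J=J_K$, and $G$ is taken at stage $K$.

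*Step 1: a flip improves a badly conditioned matrix.* Put $\lambda=1/(Ln)$ and $\Psi(M)=\det(M^*M+\lambda^2)$. We claim that
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P\big[\mathcal E_L^c,\ \Psi(M^{(j)})\le\Psi(M)\big]=0.\tag{21}$$
The $(j,j)$ block of $(H^\emptyset+\lambda\sigma)^{-1}$ has the form $\begin{pmatrix}a_1&\bar y\\y&-a_2\end{pmatrix}$, where
$$a_1=\lambda(MM^*+\lambda^2)^{-1}_{jj},\qquad a_2=\lambda(M^*M+\lambda^2)^{-1}_{jj}.$$
The determinant formula for a perturbation in one block gives
$$\Psi(M^{(j)})/\Psi(M)=|1\pm\zeta y|^2+|\zeta|^2a_1a_2\ge a_1a_2 .$$
We show that $a_2\ge3/2$ with high probability. The proof for $a_1$ is the same, with the two rows exchanged.

On $\mathcal E_L^c$, the number $\nu=\lambda^2\operatorname{Tr}(M^*M+\lambda^2)^{-1}$ is at least $1/2$, since $x/(1+x)$ is subadditive. Put $Z=\nu^{-1/2}\lambda(M^*M+\lambda^2)^{-1/2}$. Then $\|Z\|_{HS}=1$ and $\|MZ\|\le\sqrt2\lambda$. Also $a_2=\nu|Z_j|^2/\lambda$, where $Z_j$ is the $j$th row. So we need $n|Z_j|^2\ge3/L$.

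With $\mathbf Z=\binom0Z$, we have $\mathbf Z=GH^\emptyset\mathbf Z-G_{\cdot J}\Delta_J\mathbf Z_J$. Hence
$$\sqrt n\,Z_x=v_{x,2}B+\mathrm{err}_x,\qquad B=-\sqrt n\,\Delta_J\mathbf Z_J,\qquad\frac1n\sum_x|\mathrm{err}_x|^2\le2\lambda^2\|G\|_{HS}^2 .$$
The order of removal is independent of $Z$. Therefore $\|B\|_{HS}=O_P(1)$, and the rows of $Z$ indexed by $J_N$ have total norm $o_P(1)$.

Suppose that $\Omega_K$ holds and $\|G\|_{HS}\le L^{1/4}n$. The mean square error is then at most $2L^{-3/2}$. For large $L$ it follows that $n^{-1}\sum_{x\notin J_N}|v_{x,2}B|^2\ge1/2$, outside probability $o(1)$. Proposition 9(c) then gives $\mathbb E[|u_2B|^2\mid\mathcal G]\ge c$. By (20) and Markov's inequality, outside probability $CL^{-1/2}+o(1)$,
$$|v_{j,2}B|^2\ge12/L\qquad\text{and}\qquad|\mathrm{err}_j|^2\le3/L .$$
These imply $n|Z_j|^2\ge3/L$. Let $n\to\infty$, then $L\to\infty$ using Proposition 9(a), and then $K\to\infty$. This proves (21).

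*Step 2: a well conditioned matrix has no small pivot.* We claim that for each fixed $L$,
$$\lim_{x\to0}\limsup_{n\to\infty}\mathbb P\big[\mathcal E_L,\ \xi_j=0,\ |1-\zeta(M^{-1})_{jj}|\le x\big]=0.\tag{22}$$
Work on $\mathcal E_L$, and let $\mathbf G=(H^\emptyset)^{-1}$. On $\Omega_K$, the resolvent identity gives
$$\mathbf G=G-G_{\cdot J}QG_{J\cdot},\qquad Q=\Delta_J-\Delta_J\mathbf G_{JJ}\Delta_J .$$
By (17) and Proposition 7, $G_{jj}=g_{\xi_j}+O(\psi_K)$ outside probability $C/K+o(1)$.

We first check that $Q=O_P(1)$. The matrix $\mathbf G-G$ has rank at most $2K$ and Hilbert–Schmidt norm $O_P(n)$. Its trace norm is therefore $O_P(n)$, and its $(j,j)$ block is $O_P(1)$. Since $K$ is arbitrary and $\mathbf G$ does not depend on it, $\mathbf G_{jj}=O_P(1)$ on $\mathcal E_L$. A uniformly random off-diagonal block of $\mathbf G$ is also $O_P(1)$, by the definition of $\mathcal E_L$. As $J$ is independent of $S$, this gives $Q=O_P(1)$ for each $K$.

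Now $(M^{-1})_{jj}$ is the lower left entry of $\mathbf G_{jj}$, and $g_0$ is diagonal. So when $\xi_j=0$,
$$1-\zeta(M^{-1})_{jj}=1+\zeta\,v_{j,2}Qv_{j,1}^*+O(\psi_K).$$
By Proposition 9(c), the polynomial $\operatorname{Re}(1+\zeta u_2Qu_1^*)$ has conditional mean $1+o_P(1)$. By (20), the upper limit in (22) is at most $C(x+K^{-9/20})^{1/2}+C/K$. This proves (22).

*Step 3: conclusion.* Let $S^-$ be a uniform $(m-1)$-subset, let $j$ be uniform outside it, and let $S=S^-\cup\{j\}$. Then $S$ is uniform, and given $S$, the site $j$ is uniform in $S$. Steps 1 and 2 apply to both $M$ and $M^-=U-\zeta P_{S^-}$, after halving $\epsilon$. Conditioning on the value of $\xi_j$ costs only a constant factor.

The inequalities $\Psi(M)>\Psi(M^-)$ and $\Psi(M^-)>\Psi(M)$ cannot both hold. So by (21), for large $L$ and with probability as close to one as we wish, one of $M$ and $M^-$ satisfies $\mathcal E_L$. If it is $M^-$, write $A=(M^-)^{-1}$. Then
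$$M^{-1}=A+\frac{\zeta\,Ae_je_j^*A}{1-\zeta A_{jj}} .$$
The reciprocal of the denominator is $O_P(1)$ by (22). The numerator has mean norm at most $C\|A\|_{HS}^2/n\le CL^2n$. Thus $\|M^{-1}\|_{HS}=O_P(n)$, and (4) completes the proof. ∎

*Proof of Theorem 1.* It suffices to prove convergence in probability along sequences for which $m/n$ and $\varphi_U$ converge. Fix $z\ne0$ in the open disc of radius $\lim\sqrt{m/n}$, off the two limiting exceptional lines. We compute $\det M$ along the removal process.

At the start, (2) gives
$$\log|\det H^{[n]}|=n\log\kappa+\log|\det(1-\bar zU)|^2=n\log\kappa+o(n).$$
On $\Omega_K$, removing the site $i$ at stage $k>K$ multiplies the modulus of the determinant by
$$|\det(1+\Delta_{\xi_i}G_{ii})|=\frac{h^2+|\zeta|^2\xi_i}{\kappa(1+h^2)}\,(1+O(\psi_k)).$$
The last $K$ sites together contribute the factor
$$|\det(1+\Delta_JG_{JJ})|=|\det(1-\Delta_J\mathbf G_{JJ})|^{-1}.$$
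The left side is at most $C^K$. The right side is at least $n^{-4K}$ with probability $1-o(1)$, because $\|\mathbf G\|=O_P(n)$. Since $K$ is arbitrary and $|\det H^\emptyset|=|\det M|^2$, it follows from (4) that
$$\begin{aligned}\frac1n\log|\det(U_S-z)|^2&=\alpha\log(1+h^2|z|^2)+(1-\alpha)\log h^2-\log(1+h^2)+o_P(1)\\&=\alpha\log\alpha+(1-\alpha)\log\frac{1-\alpha}{1-|z|^2}+o_P(1).\end{aligned}$$

This holds for almost every $z$ in the disc. The left side is deterministically bounded in $L^2$ of the disc, so the convergence also holds in $L^1$, in probability. Taking Laplacians, the spectral measure of $U_S$ converges vaguely on the open disc, in probability, to the measure with density
$$\frac{1-\alpha}{\pi\alpha(1-|z|^2)^2},\qquad|z|<\sqrt\alpha,$$
where $\alpha$ now denotes $\lim m/n$. This measure has total mass one, so the convergence is weak convergence on $\mathbb C$. Rescaling by $\sqrt{n/m}$ gives (1). ∎

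*Proof of Corollary 2.* In the first family all entries have the same modulus, so (3) holds. An entry of $U^q$ is $n^{-q/2}$ times a quadratic Gauss sum in $q-1$ variables. The Hessian of the quadratic form is tridiagonal, with entries $2a$ and $-1$, and its determinant is an integer in $[1,(2a)^{q-1}]$. If $(2a)^{q-1}<n$, the form is therefore nondegenerate modulo $n$, and $|(U^q)_{jl}|=n^{-1/2}$. This gives (2).

In the second family, $U^q$ is obtained by replacing $f$ with $qf$. If $d=\deg f$ and $n$ is large, Weil's bound gives $|(U^q)_{jl}|\le(d-1)/\sqrt n$ for $1\le q<n$, and hence (2). The chain in (3) is a random walk on $\mathbb Z/n\mathbb Z$ whose step $X$ takes each value with probability at most $d^2/n$. For $k\not\equiv0$, the number $kX/n$ is thus at distance at least $1/(8d^2)$ from $\mathbb Z$ with probability at least $1/2$. The eigenvalues $2\,\mathbb E[1-\cos(2\pi kX/n)]$ of the form in (3) are therefore bounded below for $k\not\equiv0$. Theorem 1 applies to both families. ∎
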